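# Variance stabilization forces stochastic ordering in comparisons relative to a preferred direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A score ranks directional populations relative to a known preferred direction. It is variance-stabilizing if its maximum likelihood estimate has unit asymptotic variance at every parameter value. It is monotone if it favours one population whenever that population is stochastically closer to the target than the other. We prove that, for von Mises–Fisher populations in every dimension, the first property implies the second for all scores symmetric about the target. Such scores exist, and the Busemann function of the Fisher–Rao metric is the largest normalized one. They give a two-sample test that needs no estimated standard error and whose normal approximation is uniform over the whole parameter space. The proof uses two facts: stochastic closeness is decided by the densities at the target and its antipode, and Fisher–Rao geodesics bend towards the origin in mean coordinates. In contrast, the Poincaré disk score of Banerjee, Biswas and Prusty reverses stochastic closeness near every aligned population. We determine exactly which curvatures of the disk remove this reversal. Curvature $-1/3$ does, and curvature $-1/2$ does not.

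## 1 Introduction

### 1.1 Two requirements on a score

Some treatments have a directional response with a medically preferred value. The axis of astigmatism after cataract surgery is an example (Biswas et al., 2016). Treatments may then differ in both mean direction and concentration, and a ranking has to weigh one against the other.

Banerjee, Biswas and Prusty (2026) propose a geometric ranking. They place each von Mises population in the Poincaré disk so that the angular Fisher information is reproduced. Its score is the Busemann function of the preferred boundary point. They record two limitations. The construction does not stabilize the variance, and its ordering can differ from the orderings by mean departure and by cosine loss.

The first limitation concerns estimation and the second concerns interpretation. We ask whether they are related.

Disagreement with one loss is to be expected, since losses disagree among themselves. The informative case is a pair of populations on which all increasing losses of angular distance agree. A score should then agree as well. The definition of variance stabilization mentions neither losses nor tail probabilities. We show that it nevertheless guarantees this agreement.

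### 1.2 Results and earlier work

Theorem 1 characterizes the pairs on which all increasing losses agree. Theorem 3, the main result, shows that every symmetric variance-stabilizing score orders those pairs correctly. Theorem 4 finds the exact curvature threshold for disk scores. Theorem 5 gives uniform inference, whereas the limit theorem of Banerjee et al. (2026) is pointwise.

The order we use is the spherical form of the peakedness order of Birnbaum (1948). Its analysis uses the classical single-crossing argument (Karlin and Novikoff, 1963). Variance stabilization is studied for vector parameters by Holland (1973), and for a scalar parameter with nuisance parameters by DiCiccio, Monti and Young (2006). I know of no earlier result that derives a stochastic ordering from it in a family of this kind.

Said, Bombrun and Berthoumieu (2017) study the Fisher–Rao geometry of the von Mises–Fisher family. By partly numerical calculations they find a Hadamard manifold in dimensions 2 to 8, and they conjecture the same in all dimensions. We need this fact and prove it in Proposition 2. Najafi, Sharifi-Najjar and Ueno (2026) describe the dually flat structure of the family. Our analytic input is the convexity of a Bessel ratio, which Simpson and Spector (1984) proved for use in elasticity.

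Section 2 gives the population results and Section 3 the inference. Section 4 contains examples. All proofs are in the appendices.

## 2 Population order and comparison criteria

### 2.1 Sampling model and Fisher information

Fix $d\ge2$. For $\theta\in\mathbb R^d$, let $X$ have density
$$
f_\theta(X)=\exp\{\theta\cdot X-\psi(\kappa)\},\qquad \kappa=|\theta|,
$$
relative to the uniform probability on the unit sphere. The von Mises model is the case $d=2$, where $\psi=\log I_0$. The value $\theta=0$ is part of the parameter space. Put
$$
A=\psi'=\frac{I_{d/2}}{I_{d/2-1}},\qquad B=A',\qquad C=\kappa A,\qquad V=\frac{\kappa}{A}.
$$
The mean $m=E_\theta X=A\theta/\kappa$ ranges over the open unit ball. Let $\Sigma$ be the covariance matrix of $X$. The Fisher–Rao metric has matrix $\Sigma$ in the coordinates $\theta$ and matrix $\Sigma^{-1}$ in the coordinates $m$. In polar form it is
$$
ds^2=B\,d\kappa^2+C\,d\omega^2, \tag{1}
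$$
where $d\omega^2$ is the round metric. We write $\operatorname{dist}$ for its distance.

Let the unit vector $\xi$ be the preferred direction, and let $\phi\in[0,\pi]$ be its angle with $\theta$. Write $x=\kappa\cos\phi$ and $y=\kappa\sin\phi$. The line $\mathbb R\xi$ is called the axis.

### 2.2 Stochastic closeness

Write $\theta_1\succeq\theta_2$ if
$$
P_{\theta_1}(\xi\cdot X>t)\ge P_{\theta_2}(\xi\cdot X>t)\qquad\text{for all }t .
$$
Equivalently, population 1 has no larger expectation for every bounded nondecreasing loss of the angular distance from $\xi$. Write $\theta_1\succ\theta_2$ if, in addition, the two laws of $\xi\cdot X$ differ.

**Theorem 1 (Two densities decide the order).** *The following are equivalent.*

1. $\theta_1\succeq\theta_2$.
2. $f_{\theta_1}(\xi)\ge f_{\theta_2}(\xi)$ *and* $f_{\theta_1}(-\xi)\le f_{\theta_2}(-\xi)$.
3. $x_1-x_2\ge|\psi(\kappa_1)-\psi(\kappa_2)|$.

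*If they hold and $(x_1,y_1)\ne(x_2,y_2)$, then $P_{\theta_1}(\xi\cdot X>t)>P_{\theta_2}(\xi\cdot X>t)$ for every $t\in(-1,1)$.*

The proof is in Appendix B.1. Smaller scores are favoured, so we call a function $S$ on $\mathbb R^d$ *monotone* if $\theta_1\succeq\theta_2$ implies $S(\theta_1)\le S(\theta_2)$. It is *strictly monotone* if also $\theta_1\succ\theta_2$ implies $S(\theta_1)<S(\theta_2)$.

### 2.3 Variance-stabilizing scores

A *score* is a $C^1$ function $S:\mathbb R^d\to\mathbb R$. Let $\partial S$ be its vector of partial derivatives in $\theta$, and let $\widehat\theta$ be the maximum likelihood estimate from $n$ observations. The limiting variance of $\sqrt n\{S(\widehat\theta)-S(\theta)\}$ is
$$
v_S(\theta)=(\partial S)^\top\Sigma^{-1}\partial S .
$$
The score is *variance-stabilizing* if $v_S\equiv1$. This says that its Fisher–Rao gradient has unit length.

The score is *directed to $\xi$* if it is invariant under the orthogonal maps fixing $\xi$ and $\xi\cdot\partial S(0)<0$. For an invariant variance-stabilizing score, $\partial S(0)$ is a nonzero multiple of $\xi$. The inequality therefore only chooses between $S$ and $-S$.

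Let $\gamma_0$ be the unit-speed geodesic along the axis that leaves $0$ towards $\xi$. Define
$$
b_{\xi}(\theta)=\lim_{t\to\infty}\{\operatorname{dist}(\theta,\gamma_0(t))-t\},
$$
and define $b_{-\xi}$ by reversing $\gamma_0$.

**Proposition 2 (Existence and extremal scores).** *For every $d\ge2$, the metric (1) is complete, and its sectional curvatures are negative away from the origin. The functions $b_\xi$ and $-b_{-\xi}$ are variance-stabilizing scores directed to $\xi$. Every such score with $S(0)=0$ satisfies*
$$
-b_{-\xi}\le S\le b_\xi .
$$

Appendix A.2 gives the proof. There are other examples, including the signed Fisher–Rao distance to the hyperplane $x=0$. When $d=2$, the signed distance to any geodesic perpendicular to the axis is one.

**Theorem 3 (Variance stabilization implies monotonicity).** *For every $d\ge2$, every variance-stabilizing score directed to $\xi$ is strictly monotone.*

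*When $d=2$, let $S$ be any variance-stabilizing score, with no symmetry assumed, and let $\xi$ be the direction of $-\partial S(0)$. Then $S$ is strictly monotone on each closed half-plane bounded by the axis.*

The proof is in Appendix B.2. In the circular case, a variance-stabilizing score thus selects its own preferred direction.

The hypothesis has to hold everywhere. For $\kappa_0>0$, consider the distance $\operatorname{dist}(\theta,\kappa_0\xi)$ to a target population. It satisfies all the conditions except at the single point $\kappa_0\xi$. Yet it ranks $\kappa_0\xi$ ahead of $2\kappa_0\xi$, which is stochastically closer to $\xi$.

### 2.4 The disk score

Take $d=2$. For $c>0$, define
$$
\beta_c=\log\left\{\sqrt{1+C/c}-\sqrt{C/c}\,\cos\phi\right\}. \tag{2}
$$
The score of Banerjee et al. (2026) is $\beta_1$. Their angular calibration, carried out in a disk of curvature $-1/c$, gives $\sqrt c\,\beta_c$. Put
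$$
c(\kappa)=\frac{4\kappa^2(V+\kappa-1)}{V(V+\kappa-2)^2},\qquad c_*=\sup_{\kappa>0}c(\kappa).
$$

**Theorem 4 (Curvature threshold).** *We have $2<c(\kappa)<3$ for every $\kappa>0$. If $c\ge c_*$, then $\beta_c$ is strictly monotone. If $c<c(\kappa)$, every neighbourhood of $\kappa\xi$ contains an open set of pairs with*
$$
\theta_1\succ\theta_2\qquad\text{and}\qquad\beta_c(\theta_1)>\beta_c(\theta_2).
$$
*In particular, $\beta_c$ is monotone if and only if $c\ge c_*$.*

Appendix B.3 gives the proof. Numerically, $c(1.5)\approx2.654$.

The original score therefore has reversals near every aligned population. So does $\beta_2$, although $-1/2$ is the Fisher–Rao curvature of the normal model that arises at high concentration. Replacing $C$ by $C/3$ in the original formula removes all reversals.

## 3 Asymptotic inference without an estimated standard error

### 3.1 Null distribution, test and confidence interval

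Take independent samples of sizes $n_1,n_2\ge2$. The separate likelihood estimates solve $m(\widehat\theta_g)=\bar X_g$ and exist almost surely. For a variance-stabilizing score, put
$$
\Delta=S(\theta_1)-S(\theta_2),\qquad
\widehat\Delta=S(\widehat\theta_1)-S(\widehat\theta_2),\qquad
\sigma^2=\frac1{n_1}+\frac1{n_2},
$$
and let $n=\min(n_1,n_2)$.

**Theorem 5 (Uniform normal approximation).** *There is a constant $K_d$, depending only on $d$, such that for every variance-stabilizing score and all $\theta_1,\theta_2\in\mathbb R^d$,*
$$
\sup_t\left|P\left(\frac{\widehat\Delta-\Delta}{\sigma}\le t\right)-\Phi(t)\right|\le K_d\,n^{-1/3}.
$$

The proof is in Appendix C. The interval $\widehat\Delta\pm z_{1-\alpha/2}\,\sigma$ has a length that is known before sampling. Its coverage tends to $1-\alpha$ uniformly, including near uniformity and at arbitrarily high concentration.

Now let $S$ be directed to $\xi$. Declare population 2 better when $\widehat\Delta>z_{1-\alpha}\sigma$. Theorems 3 and 5 give
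$$
\sup_{\theta_1\succeq\theta_2}P(\text{population 2 is declared better})\le\alpha+K_d\,n^{-1/3}. \tag{3}
$$
For each fixed pair with $\theta_1\succ\theta_2$, this probability tends to zero. For the consistent test based on $\beta_1$, it tends to one on the open sets in Theorem 4.

### 3.2 Implementation and scope

The score $b_\xi$ can be computed by quadrature and one scalar equation. Let $r=\int_0^\kappa\sqrt B$, and regard $h=\sqrt C$ as a function of $r$. For $j>0$, let $h(r_j)=j$. For $a\ge r_j$, put
$$
F_j(a)=\int_a^\infty\frac{j\,dr}{h\sqrt{h^2-j^2}},\qquad
L_j(a)=-a+\int_a^\infty\left(\frac h{\sqrt{h^2-j^2}}-1\right)dr .
$$
On the axis, $b_\xi=-r$ at $\phi=0$ and $b_\xi=r$ at $\phi=\pi$. Elsewhere,
$$
(\phi,b_\xi)=
\begin{cases}
\bigl(F_j(r),\ L_j(r)\bigr), & \phi\le F_{h(r)}(r),\\[2pt]
\bigl(2F_j(r_j)-F_j(r),\ 2L_j(r_j)-L_j(r)\bigr), & \phi>F_{h(r)}(r).
\end{cases} \tag{4}
$$
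The first coordinate determines a unique $j\in(0,h(r)]$. Appendix A.4 derives these formulas.

The guarantees assume the von Mises–Fisher model and a known target. Under misspecification the variance need not be one. We do not claim that the exponent $1/3$ is optimal, and we do not evaluate $K_d$.

## 4 Numerical illustrations

### 4.1 Constructed populations

Table 1 uses the concentrations $1.5$ and $3$ from the simulations of Banerjee et al. (2026). By Theorem 1, the more concentrated population is stochastically closer exactly when its value of $x$ is larger by at least $\psi(3)-\psi(1.5)\approx1.0865$.

**Table 1.** Von Mises populations and their disk scores.

| Pair | $\phi$ | $\kappa$ | $x$ | $\psi(\kappa)$ | $\beta_1$ |
|---|---|---|---|---|---|
| I | $30^\circ$ | 3 | 2.5981 | 1.5853 | $-0.689$ |
| I | $0^\circ$ | 1.5 | 1.5000 | 0.4988 | $-0.842$ |
| II | $28.93^\circ$ | 3 | 2.6256 | 1.5853 | $-0.718$ |
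| II | $20^\circ$ | 1.5 | 1.4095 | 0.4988 | $-0.718$ |

In pair I, the first population gives more probability to every proper arc centred at the target. The disk score favours the second. Pair II is the example with which those authors illustrate equal scores, and it too is strictly ordered. By Theorem 3, every variance-stabilizing score directed to $\xi$ favours the first member of both pairs.

### 4.2 Cataract-axis fits

Banerjee et al. (2026) report $(\widehat\phi,\widehat\kappa)=(0.3066,\,1.5675)$ for the SNARE procedure and $(0.5402,\,1.5887)$ for VECTIS, with angles in radians. These values give $x_1-x_2\approx0.132$ and $|\psi(\kappa_1)-\psi(\kappa_2)|\approx0.013$.

The fitted SNARE population is therefore stochastically closer to the target. Their estimated ordering is shared by every increasing loss and by every score covered by Theorem 3. This concerns the fitted populations only and is not a significance statement.

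## 5 Discussion

Variance stabilization is usually a device for improving a normal approximation. In the von Mises–Fisher family it also restricts the ranking. The gradient lines of such a score are complete geodesics, and one of them is the axis. The others cannot cross the axis. Together with the way geodesics bend, this confines the gradient to the cone that defines stochastic closeness.

Matching only the angular information does not give this protection. On the circle there are two remedies. The score $\beta_3$ has a closed form and is monotone, but it is used with an estimated standard error. The score $b_\xi$ requires quadrature, is monotone, and has a known asymptotic standard error.

Neither remedy settles the ranking of populations whose distance distributions cross. Increasing losses disagree on those pairs, so the choice of score remains a scientific one.

## Appendix A. Geometry

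### A.1 The Bessel ratio

The recurrence $B=1-A^2-(d-1)A/\kappa$ is equivalent to
$$
\kappa V'=dV-V^2+\kappa^2. \tag{5}
$$
Near zero, $V=d+\kappa^2/(d+2)+O(\kappa^4)$. Define
$$
G=V-\kappa V'=\frac{\kappa^2B}{A^2},\qquad u=\frac GV=\frac{\kappa B}{A}.
$$

**Lemma A1.** *For $\kappa>0$, we have $V''>0$, $0<V'<1$ and $G>(d-1)/2$. The function $u$ has negative derivative and decreases from $1$ to $0$.*

The convexity is the theorem of Simpson and Spector (1984). We include a proof for completeness.

*Proof.* The function $V-\kappa-(d-1)/2$ is positive at zero. At a first zero, (5) would give $\kappa V'=\kappa+(d^2-1)/4$, so its derivative would be positive. This is impossible. Hence $V>\kappa+(d-1)/2$.

Differentiating (5) gives
$$
\kappa V''=(d-1-2V)V'+2\kappa,\qquad
\kappa V'''=(d-2-2V)V''+2(1-V'^2).
$$
We have $V''(0)>0$. At a first zero of $V''$, the first identity gives $V'=2\kappa/(2V-d+1)\in(0,1)$. The second then gives $V'''>0$, which is impossible. Thus $V''>0$ and $V'>0$.

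Convexity and $V/\kappa\to1$ give $V'<1$, so $G>V-\kappa>(d-1)/2$. Finally, $G'=-\kappa V''<0$, $G(0)=V(0)$, and $V$ increases to infinity. The statement about $u$ follows. ∎

### A.2 Gradient lines and proof of Proposition 2

Lemma A1 gives $B>(d-1)A^2/(2\kappa^2)$. Hence $r\to\infty$ as $\kappa\to\infty$, and the metric $dr^2+h^2d\omega^2$ is complete. Since $C'=A(1+u)$,
$$
h_r=\frac{1+u}{2\sqrt u}. \tag{6}
$$
For $r>0$ we obtain $h_r>1$ and $h_{rr}>0$, and $h_r\to\infty$. Every sectional curvature is a convex combination of $-h_{rr}/h$ and $(1-h_r^2)/h^2$. Both are negative. By continuity, the curvatures at the origin are nonpositive, and the parameter space is a Hadamard manifold.

Busemann functions on a Hadamard manifold are $C^2$ and have unit gradient (Heintze and Im Hof, 1977). The orthogonal maps fixing $\xi$ are isometries that fix $\gamma_0$. Moreover, $b_\xi(\gamma_0(t))=-b_{-\xi}(\gamma_0(t))=-t$. Thus both scores in Proposition 2 are variance-stabilizing and directed to $\xi$.

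We next recall a standard property of functions with unit gradient.

**Lemma A2.** *If $S$ is variance-stabilizing, every point lies on a complete geodesic whose velocity is the gradient of $S$. Two such geodesics coincide or are disjoint.*

*Proof.* The gradient is continuous, so local integral curves exist by Peano's theorem. They have unit speed, and completeness extends them to all times. The function $S$ is 1-Lipschitz and increases at unit rate along them. They therefore minimize length and are geodesics. A geodesic is determined by one point and its velocity there. ∎

If $S$ is directed to $\xi$, the gradient line through the origin is the axis. With $S(0)=0$, this gives $S(\gamma_0(t))=-t$. The Lipschitz property now yields
$$
t-\operatorname{dist}(\theta,\gamma_0(-t))\le S(\theta)\le\operatorname{dist}(\theta,\gamma_0(t))-t .
$$
Letting $t\to\infty$ completes the proof of Proposition 2. ∎

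### A.3 Geodesics in mean coordinates

Fix a plane containing the axis. It is the fixed set of an orthogonal reflection, so it is totally geodesic. Its metric is $B\,d\kappa^2+C\,d\phi^2$. Let $e(\phi)$ be its unit vector at signed angle $\phi$ from $\xi$.

**Lemma A3.** *Suppose that a complete geodesic lies in the open half-plane $0<\phi<\pi$. In mean coordinates, each of its tangent lines has the form $\{m:\nu\cdot m=1\}$ with $|\nu\cdot\xi|<1$.*

*Proof.* The geodesic does not pass through the origin and so is not radial. Give it unit speed and orient it so that $\phi$ increases. Clairaut's relation gives a constant $j>0$ with
$$
C\dot\phi=j,\qquad B\dot\kappa^2=1-j^2/C .
$$
In particular, $C\ge j^2$. Also $\ddot r=j^2h_r/h^3>0$, and this is bounded away from zero while $r$ is bounded. Hence $r$ has a single critical point and tends to infinity at both ends. The angle ranges over an interval $(\phi_-,\phi_+)\subset(0,\pi)$.

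Write the curve as $m=e(\phi)/w(\phi)$, where $w=1/A$. Then $w>1$, and $w\to1$ at both ends. We use subscripts for derivatives in $\phi$ and primes for derivatives in $\kappa$. Since $w_\phi=-B\kappa_\phi/A^2$,
$$
w_\phi^2=\frac{u}{A^2}\left(\frac C{j^2}-1\right),
\qquad\text{so that}\qquad
w_\phi^2+w^2=\frac G{j^2}+\frac{VV'}{\kappa}.
$$
Now $G'=-\kappa V''$, and $C=\kappa^2/V$ gives
$$
\left(\frac{VV'}{\kappa}\right)'=\frac{\kappa V''}{C}-\frac{V'G}{\kappa^2}.
$$
Differentiate the identity for $w_\phi^2+w^2$ and divide by $2w_\phi=-2G\kappa_\phi/\kappa^2$. The result is
$$
w_{\phi\phi}+w=\frac{\kappa^3V''}{2G}\left(\frac1{j^2}-\frac1C\right)+\frac{V'}2>0. \tag{7}
$$
The identity extends by continuity to the point where $\kappa_\phi=0$. Positivity follows from Lemma A1 and $C\ge j^2$.

Fix $\phi_0\in(\phi_-,\phi_+)$, and define $\nu$ by
$$
\nu\cdot e(\phi)=w(\phi_0)\cos(\phi-\phi_0)+w_\phi(\phi_0)\sin(\phi-\phi_0).
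$$
Along the curve, $\nu\cdot m$ has value $1$ and derivative $0$ at $\phi_0$. Thus $\nu\cdot m=1$ is the tangent line. Variation of constants gives
$$
w(\phi)-\nu\cdot e(\phi)=\int_{\phi_0}^{\phi}\sin(\phi-s)\,\{w_{\phi\phi}(s)+w(s)\}\,ds .
$$
We have $|\phi_\pm-\phi_0|<\pi$. By (7) and Fatou's lemma, the right side has a positive limit at each end. Therefore $\nu\cdot e(\phi_\pm)<1$.

The set $\{\phi:\nu\cdot e(\phi)\ge1\}$ is an arc of the circle. It contains $\phi_0$, because $w(\phi_0)>1$, and it contains neither $\phi_-$ nor $\phi_+$. It therefore lies inside $(\phi_-,\phi_+)$ and excludes both $0$ and $\pi$. This says that $|\nu\cdot\xi|<1$. ∎

### A.4 Computation

Consider a geodesic ray in the half-plane whose angle decreases to zero, with Clairaut constant $j$. On its outward part, the angle at radius $r$ is $F_j(r)$. Convexity of $h$ gives $\int_r^\infty h^{-2}\le1/(hh_r)$. For large $r$, its distance from $\gamma_0(r)$ is therefore at most
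$$
h(r)F_j(r)\le 2j/h_r(r),
$$
which tends to zero by (6).

The ray is thus asymptotic to $\gamma_0$. Along it, $b_\xi$ decreases at unit rate and $b_\xi+r\to0$. Integrating the arc length $h\,dr/\sqrt{h^2-j^2}$ gives $b_\xi=L_j(r)$ on the outward part. Reflection about the point of smallest radius gives the second line of (4) on the inward part.

In a Hadamard manifold, each point lies on exactly one ray asymptotic to $\gamma_0$. This ray is a gradient line of $-b_\xi$. It stays in the plane by symmetry and avoids the axis by Lemma A2. Its limiting angle is zero, since any other limit would make its distance from $\gamma_0$ unbounded. This proves existence and uniqueness of $j$. Finally, $F_j(r)$ increases from $0$ to $F_{h(r)}(r)$ as $j$ increases to $h(r)$, which separates the two cases.

## Appendix B. Proofs of the ordering results

### B.1 Proof of Theorem 1

Conditions 2 and 3 are equivalent because $\log f_\theta(\pm\xi)=\pm x-\psi$.

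Let $T=\xi\cdot X$. Relative to its law under uniformity, $T$ has density
$$
q_\theta(t)=e^{xt-\psi(\kappa)}\,\Lambda\bigl(y\sqrt{1-t^2}\bigr),\qquad
\Lambda(z)=\prod_{k\ge1}\left(1+\frac{z^2}{\lambda_k^2}\right).
$$
Here $\Lambda$ is the moment generating function of one coordinate of a uniform point on $S^{d-2}$. The display uses the standard product formula for Bessel functions, with $\lambda_k$ the positive zeros of $J_{(d-3)/2}$. For $d=2$, $\Lambda=\cosh$.

The function $q_\theta$ is continuous, and $q_\theta(\pm1)=f_\theta(\pm\xi)$. Comparing the probabilities of shrinking intervals at the two endpoints shows that condition 1 implies condition 2.

Conversely, assume condition 2. If $(x_1,y_1)=(x_2,y_2)$, the two laws agree. Otherwise put
$$
\ell(t)=\log\frac{q_{\theta_1}(t)}{q_{\theta_2}(t)}
=(x_1-x_2)t-\psi(\kappa_1)+\psi(\kappa_2)+\sum_k g_k(1-t^2),
$$
where $g_k(s)=\log(\lambda_k^2+y_1^2s)-\log(\lambda_k^2+y_2^2s)$.

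Let $a_i=y_i^2/(\lambda_k^2+y_i^2s)$. Then $g_k'=a_1-a_2$ and $g_k''=a_2^2-a_1^2$. If $y_1>y_2$, each $g_k$ is strictly increasing and concave, so $\ell$ is strictly concave. If $y_1<y_2$, then $\ell$ is strictly convex. If $y_1=y_2$, it is affine and nonconstant.

Condition 2 says that $\ell(-1)\le0\le\ell(1)$. Also $\ell$ takes both signs, since both densities integrate to one. In each of the three cases there is therefore a $t_0\in(-1,1)$ with $\ell<0$ on $(-1,t_0)$ and $\ell>0$ on $(t_0,1)$.

The difference of the two survival functions vanishes at $\pm1$. It increases strictly up to $t_0$ and decreases strictly afterwards. Hence it is positive on $(-1,1)$. ∎

### B.2 Proof of Theorem 3

The map $(x,y)\mapsto(x,\psi(\kappa))$ is a homeomorphism from the half-plane $y\ge0$ onto the epigraph of $x\mapsto\psi(|x|)$. It is a diffeomorphism between the interiors. Write $S_x$ and $S_\psi$ for partial derivatives in these coordinates.

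**Lemma B1.** *Let $S$ be continuous on $y\ge0$ and $C^1$ on $y>0$. If*
$$
S_x+|S_\psi|<0\qquad\text{for }y>0, \tag{8}
$$
*then $S$ is strictly monotone on the half-plane.*

*Proof.* Let $\theta_1\succ\theta_2$. Join $\theta_2$ to $\theta_1$ by a straight segment in the coordinates $(x,\psi)$. The function $\psi(|x|)$ is strictly convex, so all points of the segment other than its ends are interior. By Theorem 1, the increments satisfy $\Delta x\ge|\Delta\psi|$ and $\Delta x>0$. The derivative of $S$ along the segment is at most $(S_x+|S_\psi|)\Delta x<0$. ∎

Now let $S$ be variance-stabilizing and directed to $\xi$. It depends only on $(x,y)$, so it suffices to work in one plane containing the axis. The reflection fixing this plane preserves $S$. The gradient of $S$ is therefore tangent to the plane.

The axis is the gradient line through the origin. By Lemma A2, the gradient line through a point with $y>0$ is a complete geodesic that never meets the axis. Lemma A3 applies to it.

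In the coordinates $\theta$, the Fisher–Rao gradient is $\Sigma^{-1}\partial S$. Since $dm=\Sigma\,d\theta$, in mean coordinates it is
$$
\partial S=S_x\,\xi+S_\psi\,m .
$$
This vector is parallel to the tangent line in Lemma A3. Taking its inner product with $\nu$ and using $\nu\cdot m=1$ gives
$$
S_\psi=-(\nu\cdot\xi)\,S_x,\qquad|\nu\cdot\xi|<1 .
$$
The gradient is nonzero. Hence $S_x\ne0$ and $|S_\psi|<|S_x|$ throughout the open half-plane.

By continuity, $S_x$ has a constant sign there. On the half-line $x=0$ we have $\xi\cdot m=0$, so $S_x=\xi\cdot\partial S$. This tends to $\xi\cdot\partial S(0)<0$ as $y\downarrow0$. Thus (8) holds, and Lemma B1 proves the first assertion.

Symmetry was used only to reduce to a half-plane and to identify the gradient line through the origin. When $d=2$ and $\xi$ is the direction of $-\partial S(0)$, that line is the axis by definition. The same argument then applies separately to each half-plane. ∎

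### B.3 Proof of Theorem 4

Put $s=\sqrt{C/c}$ and $\tau=s/\sqrt{1+s^2}$. Then $D=e^{\beta_c}=\sqrt{1+s^2}-xs/\kappa$. Using $s'/s=(1+u)/(2\kappa)$ and $d\psi=A\,d\kappa$, we find
$$
D_x=-\frac s\kappa,\qquad
D_\psi=\frac s\kappa\cdot\frac{\tau(1+u)+(1-u)\cos\phi}{2A}.
$$
Recall that $0<u<1$. At concentration $\kappa$, condition (8) therefore holds for all $0<\phi<\pi$ if
$$
\tau(1+u)+1-u\le2A. \tag{9}
$$

If (9) fails, then $D_x+D_\psi>0$ for small $\phi>0$. At such a point, $D$ increases in the direction $(\Delta x,\Delta\psi)=(1,1-\varepsilon)$ for small $\varepsilon>0$. A short step in this direction satisfies condition 3 of Theorem 1 strictly. Both strict inequalities persist under perturbation, which gives an open set of reversals.

For $d=2$ we have $1+u=V(1-A^2)$. Thus (9) is equivalent to
$$
\tau\le1-\frac2{V+\kappa}.
$$
The right side is positive because $V>2$. Substituting $\tau^2=C/(c+C)$ and $C=\kappa^2/V$ turns this inequality into $c\ge c(\kappa)$. Together with Lemma B1, this proves the assertions about $\beta_c$.

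It remains to bound $c(\kappa)$. Put $\delta=V-2>0$, and write $c(\kappa)=P/Q$ with
$$
P=4\kappa^2(1+\delta+\kappa),\qquad Q=(2+\delta)(\kappa+\delta)^2 .
$$
Let $E=V^2-\kappa^2-4=\delta^2+4\delta-\kappa^2$. Expansion gives
$$
\begin{aligned}
P-2Q&=2(\delta+2\kappa)(\kappa^2-\delta^2-2\delta),\\
3Q-P&=(\delta+4\kappa)E+2(\kappa-\delta)^2+2\delta^2(\kappa+\delta).
\end{aligned}
$$
By (5), $\kappa^2-\delta^2-2\delta=\kappa V'>0$. Hence $c(\kappa)>2$.

The inequality $E>0$ is a bound of Amos (1974). To verify it, note that $E(0)=0$ and that (5) gives
$$
\kappa E'=2\delta^2-2(V-1)E .
$$
Thus $E'>0$ wherever $\kappa>0$ and $E\le0$. If $E(\kappa_1)\le0$ for some $\kappa_1>0$, then $E$ has a negative interior minimum on $[0,\kappa_1]$, which is impossible. Hence $E>0$ and $c(\kappa)<3$. ∎

## Appendix C. Proof of Theorem 5

We work in mean coordinates and write $\langle a,b\rangle_m=a^\top\Sigma^{-1}b$. The letter $K$ denotes constants that depend only on $d$.

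### C.1 Uniform moment and curvature bounds

Let $Y=X-m$. For $\theta=\kappa e$ with $|e|=1$, the variable $W=\kappa(1-e\cdot X)$ has density proportional to
$$
e^{-s}\{s(1-s/(2\kappa))\}^{(d-3)/2},\qquad0<s<2\kappa .
$$
As $\kappa\to\infty$, it converges with all moments to a gamma variable of shape $(d-1)/2$. Moreover,
$$
|Y|_m^2=\frac{(W-EW)^2}{\operatorname{Var}W}+\frac\kappa A\{1-(e\cdot X)^2\}
\le\frac{(W-EW)^2}{\operatorname{Var}W}+\frac{2W}A .
$$
Continuity handles bounded $\kappa$. We conclude that
$$
\sup_\theta E|Y|_m^4\le K. \tag{10}
$$

The metric is a Hessian metric in mean coordinates. Its Christoffel form $\Gamma$ satisfies
$$
\langle\Gamma(a,b),c\rangle_m=-\tfrac12E\bigl(\langle Y,a\rangle_m\langle Y,b\rangle_m\langle Y,c\rangle_m\bigr).
$$
By (10), its norm is at most a constant $M$. The curvature operator of a Hessian metric is $R(a,b)=-[\Gamma(a,\cdot),\Gamma(b,\cdot)]$ (Shima, 2007, Chapter 2). The sectional curvatures therefore lie in $[-k^2,0]$ for a constant $k>0$.

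### C.2 A uniform Taylor bound

Put $\delta_0=\min\{1/4,1/(2M)\}$. We claim that, whenever $|a|_m\le\delta_0$,
$$
|S(m+a)-S(m)-dS_m(a)|\le K|a|_m^2. \tag{11}
$$

Along the segment $m+ta$, the speed satisfies $\bigl|\frac d{dt}|a|_{m+ta}\bigr|\le M|a|_{m+ta}^2$. It is therefore at most $2|a|_m$ for $0\le t\le1$. Completeness keeps the segment inside the unit ball. Its length is at most $1/2$, and its covariant acceleration has norm at most $4M|a|_m^2$.

Let $p_\pm$ be the points on the gradient line through $m$ with $S(p_\pm)=S(m)\pm1$. The Lipschitz property gives
$$
1-\operatorname{dist}(q,p_+)\le S(q)-S(m)\le\operatorname{dist}(q,p_-)-1 .
$$
Both bounds vanish at $q=m$ and have differential $dS_m$ there.

The segment stays at distance at least $1/2$ from $p_\pm$. By the Hessian comparison theorem, both distance functions have Hessian norm at most $k\coth(k/2)$ on it. Their second derivatives in $t$ are thus at most $K|a|_m^2$ in absolute value. Taylor's theorem applied to the two bounds proves (11).

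### C.3 Normal approximation

Put $a_g=\bar X_g-m_g$, and write $(\widehat\Delta-\Delta)/\sigma=U+R$, where
$$
U=\frac{dS_{m_1}(a_1)-dS_{m_2}(a_2)}{\sigma}.
$$
Each variable $dS_m(Y)$ has mean zero and variance one. Its absolute third moment is bounded by (10). The Berry–Esseen theorem gives
$$
\sup_t|P(U\le t)-\Phi(t)|\le K\,\frac{n_1^{-2}+n_2^{-2}}{\sigma^3}\le Kn^{-1/2}.
$$

Independence and (10) give $E|a_g|_{m_g}^4\le Kn^{-2}$. Outside an event of probability at most $Kn^{-2}$, both norms are at most $\delta_0$. In that case (11) gives
$$
|R|\le K\sqrt n\,\bigl(|a_1|_{m_1}^2+|a_2|_{m_2}^2\bigr).
$$
Markov's inequality now yields $P(|R|>\varepsilon)\le Kn^{-2}+K/(n\varepsilon^2)$.

The Kolmogorov distance in Theorem 5 is consequently at most
$$
Kn^{-1/2}+\varepsilon+K/(n\varepsilon^2).
$$
Taking $\varepsilon=n^{-1/3}$ completes the proof. ∎
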